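# A Comparison of Branch-and-Bound Trees for Mixed-Integer Models of Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental, multiple choice and convex combination models of separable piecewise linear costs have equivalent linear programming (LP) relaxations. We compare their smallest branch-and-bound trees, without cutting planes. Suppose that each cost has at most $K$ segments, with $K\ge4$ fixed and even, and that a fixed charge at the origin counts as a segment with its own binary variable. An incremental tree with $N$ leaves then translates into a multiple choice tree with at most $N^{\log_2(K/2+1)}$ leaves, and this bound is attained. In the other direction, the worst case is $2^{\Theta(N)}$ for general costs and $2^{\Theta(N/\log N)}$ for concave costs. If only fractional variables may be branched on, the ranking for concave costs reverses: the incremental model is never worse and can be exponentially better. The convex combination model has the same trees as the multiple choice model.

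**Key words:** piecewise linear, integer programming, branch-and-bound, pebbling

## 1 Introduction

Non-convex piecewise linear costs are commonly handled by writing a mixed-integer programming (MIP) model and applying branch-and-bound. Croxton, Gendron and Magnanti [3] examined three classical models and showed how to translate a solution of any one LP relaxation into a solution of the others with the same cost. The models therefore agree at the root of the search tree. This paper asks whether the rest of the tree can also be translated. Given a short branch-and-bound proof of optimality in one model, must there be a short one in another?

Earlier work favors the incremental model. Yıldız and Vielma [14] and Vielma [12] explain that using one binary variable per alternative, as the multiple choice model does, leads to unbalanced trees. Huchette and Vielma [8] measure the effect of a single branching, and report that the incremental model is much faster on concave transportation problems with many segments. For pure integer variables, Dash, Günlük and Hildebrand [4] give an example in which a binary reformulation has smaller trees than the original problem. Dey et al. [5] show that restricting a binary program to fractional branching variables can enlarge its trees exponentially. The closest comparison that we know comes from constraint satisfaction, where there is no LP relaxation: Hwang and Mitchell [9] show that branching on "$x=a$ or $x\ne a$" can be exponentially better than branching on all values at once. We know of no earlier worst-case comparison of the smallest trees of the three models.

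The table summarizes our results for a fixed even bound $K\ge 4$ on the number of segments. Each entry is the worst-case size of the smallest tree in one model, given a tree of size $N$ in the other. Each upper bound holds for all instances, and each lower bound holds for infinitely many $N$.

| Costs | Branching variables | Incremental $\to$ multiple choice | Multiple choice $\to$ incremental |
|---|---|---|---|
| general | any | $N^{\log_2(K/2+1)}$ | $2^{\Theta(N)}$ |
| concave | any | $N^{\log_2(K/2+1)}$ | $2^{\Theta(N/\log N)}$ |
| general | fractional | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |
| concave | fractional | $2^{\Theta(N)}$ | $N$ |

The second row is perhaps the least expected. For a concave cost, excluding an interior segment leaves the LP bound unchanged, so such a branching appears useless. Nevertheless, these branchings can shorten a proof almost exponentially. Our argument adapts the pebbling method of Ben-Sasson, Impagliazzo and Wigderson [2], which also underlies [9].

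The problem that we study is

$$z^*=\min_{\mathbf x\in L}\ \sum_j g_j(x_j),\tag{1}$$

where $L$ is a nonempty bounded polyhedron. Following [3], we call $x_j$ a *load* and omit $j$ when discussing a single cost. Segment $s$ of the cost is the function $c^sx+f^s$ on $[b^{s-1},b^s]$, where $b^0=0$, and its length is $\Delta^s=b^s-b^{s-1}$. At a breakpoint, $g$ takes the smaller value. A fixed charge at the origin is represented by a first segment of length zero. We call $g$ *concave* if its slopes strictly decrease and it is continuous except possibly for a positive fixed charge at the origin.

Section 2 describes the models and their trees. Section 3 proves the bounds in the table.

## 2 Three Models and Their Trees

We write each model for one cost with $K$ segments.

### 2.1 Incremental Model

The variable $w^s$ is the part of the load that falls in segment $s$, and the binary variable $v^s$ indicates that the load reaches this segment. The objective is $\sum_s c^sw^s+\hat f^sv^s$, where $\hat f^1=f^1$ and, for $s>1$, $\hat f^s$ is the jump in cost at $b^{s-1}$. The constraints are

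$$x=\sum_s w^s,\qquad \Delta^sv^{s+1}\le w^s\le\Delta^sv^s,\qquad 1=v^1\ge\dots\ge v^K\ge v^{K+1}=0.\tag{2}$$

### 2.2 Multiple Choice Model

The binary variable $y^s$ selects segment $s$. The objective is $\sum_s c^sx^s+f^sy^s$, and the constraints are

$$x=\sum_s x^s,\qquad b^{s-1}y^s\le x^s\le b^sy^s,\qquad \sum_s y^s=1,\qquad y^s\ge0.\tag{3}$$

The version in [3] has $\sum_s y^s\le1$ and no binary variable for the origin. Proposition 5 shows that this difference matters.

### 2.3 Convex Combination Model

This model substitutes $x^s=\mu^sb^{s-1}+\lambda^sb^s$ in (3), with $\mu^s+\lambda^s=y^s$ and $\mu^s,\lambda^s\ge0$. The substitution preserves both $y$ and the cost. All our statements about the multiple choice model therefore apply to this model as well.

### 2.4 Nodes and Trees

The translation between the relaxations of (2) and (3) can be written as

$$v^s=\sum_{r\ge s}y^r,\qquad w^s=x^s-b^{s-1}y^s+\Delta^sv^{s+1}.\tag{4}$$

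This invertible map turns (3) into (2) and preserves the load. It preserves the cost because $\sum_{s<r}c^s\Delta^s+\sum_{s\le r}\hat f^s=f^r+c^rb^{r-1}$.

A node in either model is therefore described by a vector $S=(S_j)$, where $S_j$ is the set of segments still allowed for load $j$. Branching on $y_j^s$ divides $S_j$ into $\{s\}$, the *up-child*, and $S_j\setminus\{s\}$, the *down-child*. Branching on $v_j^s$ divides $S_j$ into the segments before $s$ and the rest, so the sets in an incremental tree are intervals. We discard branchings that create an empty set.

As in [3], the LP relaxation at $S$ replaces each $g_j$ by the lower convex envelope of the segments in $S_j$. Let $z(S)$ be its value, with $z(S)=\infty$ if it is infeasible. Shrinking the sets cannot decrease $z(S)$.

A node is *closed* if $z(S)\ge z^*$. A *tree* is a branching tree with only closed leaves, and its *size* is its number of leaves. Every complete run of branch-and-bound without cuts or presolve produces a tree. Conversely, every tree gives a complete run once an optimal solution is known. A *segment vector* $\sigma$ chooses one segment for each load, and it belongs to exactly one leaf of a tree.

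A tree is *fractional* if each branching variable is fractional in some optimal LP solution at its node. Let $T_I$ and $T_M$ be the smallest sizes of incremental and multiple choice trees. Let $F_I$ and $F_M$ be the smallest sizes of fractional ones. In the small fractional trees of our examples, each branching variable is fractional in every optimal solution, so tie-breaking plays no role.

Suppose that $g_j$ is concave and that $l<h$ are the smallest and largest members of $S_j$. The envelope is then the chord from the left end of segment $l$ to the right end of segment $h$. All other points of the segments lie strictly above this chord, which has two consequences.

**(C1)** Replacing $S_j$ by $\{l,\dots,h\}$ does not change $z(S)$.

**(C2)** In an optimal LP solution, only $y_j^l$ and $y_j^h$ can be positive. They are fractional exactly when $x_j$ lies strictly between the ends of the chord.

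## 3 Comparing the Trees

We begin with a crude bound that supplies the upper half of every entry $2^{\Theta(N)}$ in the table.

**Proposition 1** *Suppose that each cost has at most $K$ segments. If one of $T_I,T_M,F_I,F_M$ equals $N$, then all four are at most $K^{N-1}$.*

**Proof:** A tree of size $N$ branches on a set $J$ of at most $N-1$ loads. Consider a node of either model that is not closed. Each of its optimal LP solutions has a fractional binary variable belonging to a load in $J$, since otherwise the solution would be feasible at a leaf of the given tree. Branch on such a variable and repeat. The products $\prod_{j\in J}S_j$ at the resulting leaves are nonempty and disjoint, so there are at most $K^{N-1}$ leaves. ■

### 3.1 Incremental $\longrightarrow$ Multiple Choice

A *subset tree* may divide a set $S_j$ into any two parts at each node. Incremental trees are a special case.

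**Proposition 2** *Let $k\ge 1$ and $\alpha=\log_2(k+1)$.*

*(a) If each cost has at most $2k$ segments and there is a subset tree of size $N$, then $T_M\le N^\alpha$. In particular, $T_M\le T_I^{\alpha}$.*

*(b) For every $n\ge1$, there is an instance with concave costs of at most $2k$ segments for which $T_I=F_I=2^n$ and $T_M=(k+1)^n=T_I^\alpha$.*

To imitate a branching, we will remove the segments on one side individually and repeat the subtree of that side for each of them. The following inequality shows that one of the two sides is always cheap enough to repeat.

**Lemma 3** *If $a,a'$ are positive integers with $a+a'\le2k$, then for all $X,Y\ge0$,*
$$\min\{aX^\alpha+Y^\alpha,\ X^\alpha+a'Y^\alpha\}\le(X+Y)^\alpha.$$

**Proof:** We may assume that $a+a'=2k$ and $X+Y=1$. If $a=1$ or $a'=1$, the claim follows from $\alpha\ge1$. Otherwise, put $\beta=a-1$ and $\gamma=a'-1$.

Both expressions are convex in $X$. The first equals 1 at $X=0$, and the second equals 1 at $X=1$. They coincide where $\beta X^\alpha=\gamma Y^\alpha$, so it suffices to show that their common value there,
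$$\frac{\beta\gamma+\beta+\gamma}{(\beta^{1/\alpha}+\gamma^{1/\alpha})^\alpha},$$
is at most 1.

Let $\theta=\sqrt{\beta\gamma}\le k-1$. The numerator is $\theta^2+2(k-1)$, and the denominator is at least $2^\alpha\theta=(k+1)\theta$. The denominator minus the numerator is therefore at least $(\theta-2)(k-1-\theta)$. This is nonnegative unless $\theta<2$ and $\beta\neq\gamma$. Since $\beta+\gamma$ is even, the only exception is $\{\beta,\gamma\}=\{1,3\}$. In that case $\alpha=2$, and the value is $7/(1+\sqrt3)^2<1$. ■

**Proof of Proposition 2: Upper Bound**

We prove the following statement by induction on $N$: if a subset tree rooted at $S'$ has size $N$, and $S_j\subseteq S'_j$ for all $j$, then some multiple choice tree rooted at $S$ has size at most $N^\alpha$. If $N=1$, then $S$ is closed.

Otherwise, let the root divide $S'_j$ into $A$ and $B$, with subtrees of sizes $X$ and $Y$. If $S_j$ misses $A$ or $B$, apply induction to the remaining subtree. If not, let $a=|S_j\cap A|$ and $a'=|S_j\cap B|$.

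Branch successively on $y_j^s$ for $s\in S_j\cap A$, always continuing in the down-child. In each of the $a$ up-children, the set of load $j$ is contained in $A$. In the last down-child, it is contained in $B$. Induction completes this to a tree of size at most $aX^\alpha+Y^\alpha$. Exchanging $A$ and $B$ gives $X^\alpha+a'Y^\alpha$, and Lemma 3 finishes the proof. ■

**Proof of Proposition 2: Lower Bound**

Let $M=nk^2$. The instance consists of $n$ independent blocks. Each has loads $x_j\in[0,2k]$ and $u_j\in[0,k]$, with $u_j\ge|x_j-k|$. The cost of $u_j$ is $Mu_j$. The cost of $x_j$ interpolates the values
$$g(i)=M\min\{i,2k-i\}+r_i(k-r_i),\qquad r_i=i\bmod k,\qquad i=0,\dots,2k.$$
It is concave because $M>k-1$. The function $g(x)+M|x-k|$ takes values in $[Mk,\,Mk+k^2/4]$ and equals $Mk$ at $x=0$. Hence $z^*=nMk$.

Branch on $v^{k+1}$ for each $x_j$ in turn. Before this branching, the unique optimum of block $j$ has $x_j=k$, so the variable equals $1/2$. Afterwards, the envelope of $x_j$ is $M\min\{x_j,2k-x_j\}$ on the chosen half of its range, and the block has value $Mk$. Thus $T_I\le F_I\le2^n$.

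Now suppose that, at some node, the set of $x_j$ has segments in both halves. It then includes breakpoints on both sides of $k$ with cost at most $M(k-1)+k^2/4$. Taking $x_j=k$ shows that the block has value at most $Mk-M+k^2/4$. Every other block has value at most $Mk+k^2/4$, so the node is not closed.

Let $\varphi_j$ be one plus the smaller of the numbers of allowed segments of $x_j$ in the two halves, and let $\Phi=\prod_j\varphi_j$. We have $\Phi=(k+1)^n$ at the root and $\Phi=1$ at every closed node. A multiple choice branching on $x_j$ sets $\varphi_j$ to 1 in the up-child and lowers it by at most 1 in the down-child. Hence $\Phi$ at a node is at most the sum of its values at the children, and $T_M\ge(k+1)^n$. Part (a) now forces equality in all the bounds. ■

Part (a) also covers later formulations, such as the logarithmic [13] and zig-zag [8] models.

**Corollary 4** *Consider any MIP formulation that models each cost separately and represents each segment by a fixed vector of values of its integer variables. If each cost has at most $2k$ segments and variable branching solves this formulation with $N$ leaves, then $T_M\le N^{\log_2(k+1)}$.*

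**Proof:** At each node, let $S_j$ contain the segments whose vectors satisfy the branching bounds. The relaxation for load $j$ is convex and contains these segments, so the LP value of the node is at most $z(S)$. After deleting nodes with an empty set, we obtain a subset tree of size at most $N$. ■

These results need a binary variable for every segment, including the origin. When there is a fixed charge, the model in [3] is (3) with $y^1$ eliminated.

**Proposition 5** *For every $n\ge1$, there is an instance with concave costs of three segments, the first of length zero, such that $T_I\le n+1$, while every multiple choice tree that never branches on a variable $y_j^1$ has size at least $2^n$.*

**Proof:** Let $L=[1/2,2]^n$. Each cost is 0 at the origin, $n+x$ on $(0,1]$ and $n+2-x$ on $[1,2]$, so $z^*=n^2$. Branch on $v_1^2,\dots,v_n^2$ in turn. Each branch $v_j^2=0$ is infeasible, and at the last node every envelope is the constant $n$.

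Suppose that two vectors in $\{2,3\}^n$ belong to the same leaf of a restricted multiple choice tree, and that they differ in coordinate $j$. Either available branching on $x_j$ would separate them, so $S_j=\{1,2,3\}$. At $x_j=1/2$, the envelope equals $n/4$. Every other load can be chosen with cost at most $n+1/2$. The total is less than $n^2$, so the leaf is not closed, a contradiction. ■

### 3.2 Multiple Choice $\longrightarrow$ Incremental

No polynomial translation exists in the opposite direction, even from a fractional tree.

**Proposition 6** *For every $n\ge1$, there is an instance with costs of at most three segments, some of them discontinuous, for which $F_M\le3n+2$ and $T_I\ge2^n$.*

**Proof:** The loads are $t\in[0,2]$ and $x_j,u_j\in[0,3]$ for $j=1,\dots,n$. The constraints are
$$u_j=x_j,\qquad t\le1,\qquad |x_j-\tfrac12|\le3(1-t).$$
With $\Lambda=3n+1$, the costs are as follows:

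- $x_j$ costs $0$, $-1$ and $0$ on the segments $[0,1]$, $[1,2]$ and $[2,3]$;
- $u_j$ costs $n\min\{u_j,3-u_j\}$;
- $t$ costs $0$ on $[0,1]$ and $-2\Lambda(t-1)$ on $[1,2]$.

Every feasible solution has nonnegative cost. The $2^n$ solutions with $t=0$ and $\mathbf x\in\{0,3\}^n$ have cost $z^*=0$.

*The incremental model.* We use the familiar argument that no two of these solutions can share a leaf (compare [1]). If two of them do, and they differ in coordinate $j$, then the intervals of $x_j$ and $u_j$ contain all their segments. Changing one of the solutions to $x_j=u_j=1$ gives an LP solution of cost at most $-1$, so the leaf is not closed.

*The multiple choice model.* Let $D_j$ be the node at which the middle segments of $x_1,\dots,x_j$ have been removed. At this node, the envelope of $t$ is $-\Lambda t$, and that of $x_i$ for $i>j$ is $-\min\{x_i,1,3-x_i\}$. All other envelopes vanish. Since $\Lambda>3n$, every optimum has $t=1$ and all $x_i=1/2$. Consequently, $y^2=1/2$ for each $x_i$ with $i>j$.

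For $j=1,\dots,n$, branch at $D_{j-1}$ on the variable $y^2$ of $x_j$. The down-child is $D_j$. In the up-child, solutions with $t=0$ cost at least $-n$, whereas $t=5/6$ and $\mathbf x=(1,\dots,1)$ cost less than $-n$. Thus $0<t\le1$ in every optimum, and by (C2) we may branch on $t$.

The child with $t\ge1$ is infeasible. In the other child, $u_j\in[1,2]$, so we may branch on $u_j$. In both resulting nodes, $u_j$ costs at least $n$ and the other loads cost at least $-n$ in total. These nodes are closed.

Finally, branching on $t$ at $D_n$ gives two nodes of value zero. The tree has $3n+2$ leaves. ■

The bounds on unrestricted trees in this proof also hold for the models exactly as printed in [3]. Every branching can be made on a variable $y^2$, and its down-child retains the first segment, which contains the origin. Together with Proposition 5, this shows that each of the two printed models can be exponentially worse than the other.

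### 3.3 Multiple Choice $\longrightarrow$ Incremental for Concave Costs

The last example improves the LP bound by removing an interior segment. By (C1), this cannot happen with concave costs. Removing an interior segment can still be useful, because the proof that the segment may be discarded is given once and then serves the whole down-subtree.

**Proposition 7**

*(a) There is an absolute constant $C$ such that, if all costs are concave with at most $K$ segments and $T_M=N\ge2$, then $T_I\le2^{CKN/\log N}$.*

*(b) There is a constant $c>0$ such that, for infinitely many $p$, some instance with $2p+1$ loads and concave costs of at most three segments has $T_M\le8p+3$ and $T_I\ge2^{cp/\log p}$.*

In the *pebble game* on a directed acyclic graph, a pebble may be placed on a vertex whose predecessors all carry pebbles, and pebbles may be removed at any time. Paul, Tarjan and Celoni [11] proved that there is a constant $c'>0$ with the following property. For infinitely many $p$, there is a graph with $p$ vertices and in-degree at most two in which some vertex cannot be pebbled using fewer than $c'p/\log p$ pebbles at a time.

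**Proof of Proposition 7: Lower Bound**

1\. *The instance.* Take such a graph, number its vertices $1,\dots,p$ in topological order, and let $r$ be the hard vertex. Put
$$d(\xi)=\min\{\xi,1-\xi\},\qquad \delta_i=3^{i-p}/5,\qquad \tau=p+1,\qquad W=5\cdot3^p\tau.$$
The loads $x_i$, $u_i$ and $t$ lie in $[0,1]$ and satisfy
$$|x_i-u_i|\le\sum_{h\to i}d(x_h)\quad(i=1,\dots,p),\qquad d(x_r)\ge\frac{1-t}2.\tag{5}$$
Each constraint in (5) is equivalent to at most eight linear inequalities.

The cost of $x_i$ is $\min\{1,d(x_i)/\delta_i\}$, which has three segments. The costs of $u_i$ and $t$ are $Wd(u_i)$ and $\tau\min\{2t,1\}$, with two segments each. All costs are concave and nonnegative. The solution $\mathbf x=\mathbf u=0$, $t=1$ costs $\tau$.

2\. *A small multiple choice tree.* Branch first on $t$. The child with $t\ge1/2$ has value at least $\tau$. In the other child, $d(x_r)\ge1/4$.

For $i=1,\dots,p$, branch on the middle segment of $x_i$ and continue in the down-child. In the up-child, each predecessor load $x_h$ has only its two end segments left. Branch on these loads and on $u_i$, creating at most eight leaves. At each of them,
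$$d(u_i)\ge d(x_i)-|x_i-u_i|\ge\delta_i-\sum_{h\to i}\delta_h\ge\delta_i/3\ge\tau/W.$$
Since $u_i$ is confined to one segment, its LP cost is $Wd(u_i)\ge\tau$.

After the last down-branch, branch on $x_r$. Both children are infeasible because $\delta_r<1/4$. Hence $z^*=\tau$ and $T_M\le8p+3$.

3\. *Nodes that are not closed.* Let $A$ and $B$ be disjoint vertex sets with $r\in B$. An incremental node *fits* $(A,B)$ if the following conditions hold:

- the first segment of $t$ is allowed;
- for each $i\in A$, there is $\varepsilon_i\in\{0,1\}$ such that the segments of $x_i$ and $u_i$ containing $\varepsilon_i$ are allowed;
- for each $i\in B$, the middle segment of $x_i$ and the first segment of $u_i$ are allowed;
- for each other vertex $i$, all segments of $x_i$ and $u_i$ are allowed.

Suppose that a node fits $(A,B)$ and that every vertex of $B$ has a predecessor outside $A$. Set $t=0$. Set $(x_i,u_i)$ equal to $(\varepsilon_i,\varepsilon_i)$ on $A$, to $(1/2,0)$ on $B$, and to $(1/2,1/2)$ elsewhere. This solution satisfies (5), and its LP cost is at most $|B|<\tau$. The node is therefore not closed.

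4\. *Counting leaves.* This step follows the adversary argument of [2]. Let $P(A,B)$ be the number of pebbles needed to pebble some vertex of $B$ when the vertices of $A$ carry permanent free pebbles. For $i\notin A\cup B$,
$$P(A,B)\le\max\{P(A,B\cup\{i\}),\ P(A\cup\{i\},B)+1\}.\tag{6}$$
To see this, first pebble a vertex of $B\cup\{i\}$. If that vertex is $i$, keep only its pebble and follow the best strategy for $(A\cup\{i\},B)$.

We show by induction from the leaves that a node fitting $(A,B)$ has at least $2^{P(A,B)-1}$ leaves below it. At a leaf, step 3 shows that some vertex of $B$ has all its predecessors in $A$, so $P(A,B)=1$. If the node branches on $t$ or on a load of a vertex in $A\cup B$, then one child still fits $(A,B)$.

Suppose instead that it branches on $x_i$ or $u_i$ with $i\notin A\cup B$. One child fits $(A,B\cup\{i\})$, which suffices if $P(A,B\cup\{i\})\ge P(A,B)$. Otherwise, (6) gives $P(A\cup\{i\},B)\ge P(A,B)-1$. An incremental branching separates the first segment from the last, so both children fit $(A\cup\{i\},B)$, one with $\varepsilon_i=0$ and one with $\varepsilon_i=1$. Adding their leaves completes the induction.

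The root fits $(\emptyset,\{r\})$, and the theorem of [11] gives the bound. ■

The general simulation of resolution by tree-like resolution in [2] has an extra factor $\log\log N$ in the exponent. We avoid this factor by using the structure of the multiple choice tree. The search lemma below follows the recursion of Hopcroft, Paul and Valiant [7]; see also [6] and [10]. We include a proof because our in-degrees are not bounded by a constant.

**Lemma 8** *Consider a directed acyclic graph with $m$ arcs and in-degree at most $D$. Some vertices are marked, one marked vertex is known, and a test reveals whether a given vertex is marked. For every integer $q\ge1$, a marked vertex with no marked predecessor can be found with at most $2m/q+(2^q-1)D$ tests.*

**Proof:** We use induction on $m$. If $m=0$, return the known vertex. Otherwise, fix a topological order. Let $A$ be its longest initial part that spans at most $m/2$ arcs, and let $B$ be the rest. The set consisting of $A$ and the first vertex of $B$ spans more than $m/2$ arcs, none of them inside $B$. Hence $B$ also spans at most $m/2$ arcs. If the known vertex is in $A$, apply induction to $A$. Otherwise, let $e$ be the number of arcs from $A$ to $B$.

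If $e\le m/q$, test the tails of these arcs. Continue in $A$ if one of them is marked, and in $B$ if none is. This uses at most $m/q+m/q+(2^q-1)D$ tests.

If $e>m/q$, then $q\ge2$. Search $B$ with parameter $q-1$, and test the predecessors in $A$ of the vertex found. If one of them is marked, search $A$ with parameter $q-1$. The number of tests is at most
$$\frac{2(m-e)}{q-1}+2(2^{q-1}-1)D+D\le\frac{2m}q+(2^q-1)D.\qquad■$$

**Proof of Proposition 7: Upper Bound**

Fix a multiple choice tree of size $N$. For a node $\nu$, let $H(\nu)$ be the product of the smallest intervals containing the sets $S_j(\nu)$. Given a segment vector $\sigma$, call $\nu$ *marked* if $\sigma\in H(\nu)$.

We describe a procedure that asks questions of the form "is $\sigma_j\ge s$?" and always finds a marked leaf. Its decision tree is an incremental tree. Indeed, all vectors that give the same answers lie in $H(\nu)$ for the same leaf $\nu$, and $H(\nu)$ is closed by (C1). It therefore suffices to count the outcomes of the procedure.

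The root is marked, and all ancestors of a marked node are marked. If a node is known to be marked, we can test a child by checking whether one coordinate of $\sigma$ lies in an interval. Such a test has at most three outcomes, of which at most two are negative.

List the nodes in postorder, visiting the up-subtree before the down-subtree. If a marked node $\nu$ branches on load $j$, there are two possibilities:

(i) $\sigma_j\in S_j(\nu)$, and the child whose set contains $\sigma_j$ is marked;

(ii) $\sigma_j$ was removed by a down-branch at a proper ancestor $\pi$ of $\nu$, and the up-child of $\pi$ is marked.

No up-branch on load $j$ can have removed $\sigma_j$, because $|S_j(\nu)|\ge2$. In both cases, the new marked node precedes $\nu$.

Call a node *large* if its subtree has more than $N^{1/4}$ leaves. A *small root* is a child of a large node that is not itself large.

1\. *The large nodes.* At most $N^{3/4}$ large nodes have no large child, and the paths from the root to them cover all large nodes. Test along each path until it ends or an unmarked node appears. Each path gives at most $2N$ outcomes, and we learn the marks of all large nodes.

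Let $\nu^*$ be the first marked large node in the order. Determine $\sigma_j$ for the load on which it branches, with at most $K$ outcomes. By (i) or (ii), we obtain a marked child of a large node that precedes $\nu^*$. By the choice of $\nu^*$, this child is a small root.

2\. *The small roots.* Form a graph on the small roots that precede $\nu^*$. Draw an arc $\rho'\to\rho$ if there is a node $\pi$ such that $\rho'$ is the up-child of $\pi$, $\rho$ lies in the down-subtree of $\pi$, and the subtree of $\rho$ branches on the same load as $\pi$ somewhere. Arcs go forward in the order, so the graph is acyclic.

A subtree with $\ell$ leaves branches on fewer than $\ell$ loads, and each load has at most $K$ down-branches on any path. The root of this subtree therefore has in-degree at most $K\ell$. The subtrees of the small roots are disjoint, so $m\le KN$ and $D\le KN^{1/4}$.

The mark of each vertex requires at most one test, because the mark of its parent is known. Lemma 8 with $q=\lceil\frac12\log_2N\rceil$ finds a marked small root $\rho$ with no marked predecessor, using $O(KN/\log N)$ tests.

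3\. *The last subtree.* Determine $\sigma_j$ for every load on which the subtree of $\rho$ branches, with at most $K^{N^{1/4}}$ outcomes. Descend from $\rho$ using (i).

Suppose that (ii) occurs during the descent. The node $\pi$ cannot lie in the subtree of $\rho$, since every step of the descent retained the relevant coordinate of $\sigma$. Thus $\pi$ is a proper ancestor of $\rho$ and is large. Its up-child is marked and precedes $\rho$, hence also $\nu^*$, so it is a small root. It is then a marked predecessor of $\rho$, a contradiction. The descent therefore reaches a marked leaf.

The number of outcomes is at most
$$(2N)^{N^{3/4}}\cdot K\cdot3^{O(KN/\log N)}\cdot K^{N^{1/4}}=2^{O(KN/\log N)}.\qquad■$$

### 3.4 Branching on Fractional Variables

Solvers normally branch only on fractional variables. For concave costs, this restriction reverses the comparison.

**Proposition 9**

*(a) If all costs are concave, then $F_I\le F_M$.*

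*(b) For every $n\ge3$, there is an instance with concave costs of at most four segments for which $F_I\le2n+1$ and $F_M\ge2^n$.*

**Proof of Proposition 9: Upper Bound**

Consider a node of a fractional multiple choice tree whose sets are intervals, as they are at the root. If it branches on a load with set $\{l,\dots,h\}$, then by (C2) the variable is $y^l$ or $y^h$. By (4), $v^{l+1}=1-y^l$ and $v^h=y^h$. The same children therefore result from branching on a fractional incremental variable, and their sets are again intervals. The whole tree is thus a fractional incremental tree. ■

**Proof of Proposition 9: Lower Bound**

There are $n$ independent blocks. In each, the loads $(x,u)$ lie in the triangle with vertices
$$P=(4,0),\qquad Q=(\tfrac52,1),\qquad R=(1,\tfrac12).$$
The cost of $x$ has values $-3n,-n,0,2,0$ at the breakpoints $0,1,2,3,4$. The cost of $u\in[0,1]$ is $18n^2\min\{u,1-u\}$. Both costs are concave.

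Points of the triangle with $x\le2$ have $1/3\le u\le5/6$, so $u$ costs at least $3n^2$ there. Every block therefore has nonnegative cost. The points $P$ and $Q$ cost 0 and 1, and $z^*=0$.

Suppose that $u$ has not been branched on and that the set of $x$ is $\{1,2,3,4\}$, $\{1,2\}$ or $\{2,3,4\}$. The envelope of $u$ is zero and that of $x$ is strictly increasing. Hence $R$ is the unique LP optimum of the block, and its value is at most $-n$.

*The incremental model.* Process the blocks in turn. Branch on the variable $v^3$ of $x$, which equals $1/4$. In the child with set $\{1,2\}$, we have $u=1/2$, and we branch on $u$. Both resulting nodes have value at least $3n^2-3n\cdot n=0$. In the child with set $\{3,4\}$, the block has value zero, and we continue with the next block. This gives $2n+1$ leaves.

*The multiple choice model.* Suppose that two solutions in $\{P,Q\}^n$ share a leaf of a fractional tree, and consider a block in which they differ. On the path to this leaf, there is no branching on $u$, and segments 3 and 4 of $x$ remain allowed.

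By (C2), the first branching on $x$, if there is one, must be the down-branch on $y^1$. The set then becomes $\{2,3,4\}$. The optimum $x=1$ is now an end of the chord, so no binary variable of $x$ is fractional again on this path.

At the leaf, this block has value at most $-n$. Each other block contains $P$ or $Q$ and has value at most 1. The leaf is not closed, a contradiction. Thus $F_M\ge2^n$. ■

All our concave examples can be given nondecreasing costs. Add $\lambda x$ to the cost of a load $x$, for a large $\lambda$, and introduce a load $\bar x=b^K-x$ with cost $\lambda\bar x$. This shifts every LP value by the same constant and creates no new branching.

## 4 Conclusion

Although the three models have equivalent LP relaxations, their smallest trees can differ greatly. With a bounded number of segments, a binary variable for every segment, and a free choice of branching variable, the multiple choice and convex combination models are within a polynomial of the incremental model. The incremental model can be exponentially worse for general costs, and almost exponentially worse for concave costs. If branching is limited to fractional variables and the costs are concave, the incremental model is never worse and can be exponentially better, which is consistent with the experiments in [8].

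These results concern the existence of small trees and do not provide a rule for finding them. They also leave out cutting planes. For an odd number $K=2k+1$ of segments, Proposition 2 only places the optimal exponent between $\log_2(k+1)$ and $\log_2(k+2)$.
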